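# Finite-Sample Valid and Asymptotically Optimal Tests for Features That Modify the Treatment Effect Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature modifies the treatment effect distribution if the individual effect $Y^1-Y^0$ is not independent of it. This effect is never observed, and with unbounded outcomes, homogeneity of its conditional mean admits no nontrivial finite-sample test. We show that the independence hypothesis does admit one. When the propensity score is known and bounded away from 0 and 1, our test is valid at every sample size with no assumption on the outcomes. A conditional version also needs the conditional law of the feature. The main tool is a sharp extension of Gaffke's inequality in which the sample supplies its own bound. At smooth nulls with finite third moments, and with consistent regression fits, the test attains the local power envelope in a prespecified direction. It is also rate-optimal in a model with symmetric stable noise of infinite variance. For compact feature spaces and continuous propensity and feature models, a likelihood component detects every modifier that any valid test can detect, with the optimal error exponent.

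## 1 Introduction

To explain why a treatment works differently for different people, one looks for the features on which its effect depends. These must be separated from *prognostic* features, which influence the outcomes whether or not they influence the effect.

Most methods compare conditional average treatment effects (CATEs). Chikahara, Yamada and Kashima (2022) pointed out that this misses features that change the spread or shape of the effect. They proposed a kernel importance measure, calibrated by a conditional randomization test (CRT). However, the CRT guarantee does not cover prognostic features, and the procedure can select a feature even when all individuals have the same effect (Section 2.3). The question behind their work therefore remains. Can modifiers of the effect distribution be selected with guaranteed error control, and how much power is possible?

This paper answers both parts. Without bounds on the outcomes, no finite-sample test of the CATE has power, because a rare unseen outcome can move a mean anywhere. We observe that if the effect is independent of the feature, such an outcome must be offset by another of comparable size and probability. The largest observation can then take the place of a known bound.

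**We make four contributions:**

- We prove that the Bayesian bootstrap, with one pseudo-observation proportional to the largest absolute observation, gives a valid $p$-value for a class of unbounded variables. The constant is sharp (Theorem 1).
- For a known propensity score, we obtain finite-sample tests of effect modification with arbitrary features, prognostic effects and outcome tails (Theorem 2). The conditional version needs a sampler for the feature; the marginal version does not.
- Under compactness and continuity conditions, we identify the best possible error exponent at every data distribution and attain it (Theorem 3). Here the propensity score need only lie in a known compact class.
- We show that the test of Theorem 2 attains the local power envelope at regular nulls in a prespecified direction (Theorem 4). It also attains the optimal detection rate in a model with stable noise (Theorem 5).

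All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setup

Let $A\in\{0,1\}$ be a treatment, $X=(X_1,\dots,X_d)$ pretreatment features, and $Y^0,Y^1\in\mathbb R$ potential outcomes. Write $\Delta=Y^1-Y^0$. We observe $n\ge2$ independent copies of $O=(A,X,Y)$, where $Y=Y^A$.

A *model* is a law of $(A,X,Y^0,Y^1)$ such that
$$A\perp (Y^0,Y^1)\mid X,\qquad e(X):=\Pr(A=1\mid X)\in[\eta,1-\eta],$$
for a known $\eta\in(0,1/2]$. Fix a feature $X_m$ and a possibly empty subvector $V$ of the other features. Let $q(\cdot\mid v)$ be the law of $X_m$ given $V=v$.

**Definition 1.** Feature $X_m$ *modifies the effect distribution* given $V$ unless
$$H_m:\quad \Delta\perp X_m\mid V .$$

An empty $V$ gives the marginal question, and $V=X_{-m}$ gives the fully conditional one. Under $H_m$, effects may vary between individuals, and $X_m$ may change the law of the outcomes.

A $p$-value is *valid* if $\Pr(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ under every null model considered.

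### 2.2 Existing Approaches

Mean-based methods test whether $\mathbb E[\Delta\mid X_m,V]$ depends on $X_m$. Chikahara et al. (2022) instead use $I_m=\mathrm{Var}[D_m^2(X_m)]$, where $D_m(x)$ is the maximum mean discrepancy (MMD) between the laws of $Y^0$ and $Y^1$ given $X_m=x$. They compare an estimate of $I_m$ with its values after resampling $X_m$. This CRT is valid when $(A,Y)\perp X_m\mid X_{-m}$ (Candès et al., 2018).

### 2.3 Weakness of Existing Approaches

The mean hypothesis is untestable, by the argument of Bahadur and Savage (1956). Take any model with integrable outcomes and, with probability $\varepsilon$, add $-\mathbb E[\Delta\mid X]/\varepsilon$ to $Y^1$. The CATE becomes zero, while the law of the sample moves by at most $n\varepsilon$ in total variation. Hence a test that is valid for the mean hypothesis has power at most its level.

The MMD criterion does not test $H_m$.

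**Example 1.** Let $X$ and $A$ be independent fair coins, $Y^0\mid X\sim\mathcal N(0,s_X^2)$ with $s_0\ne s_1$, and $Y^1=Y^0+1$. For the kernel $e^{-(y-y')^2/2}$,
$$D^2(x)=2(1+2s_x^2)^{-1/2}\bigl(1-e^{-1/(2+4s_x^2)}\bigr),$$
which decreases strictly in $s_x$. The estimated importance has a positive limit, and its resampled versions tend to zero. So $X$ is selected with probability tending to one, although $\Delta\equiv1$.

## 3 Proposed Method

### 3.1 Balance under the Null Hypothesis

Suppose that $X_m$ and $A$ are independent fair coins and $\Delta\perp X_m$. We can generate an observation by drawing $\Delta$, then drawing one individual with that effect from each feature group, and finally revealing one of their four outcomes. Given the two individuals, $(2A-1)(2X_m-1)Y$ is uniform on four numbers that sum to zero. We isolate this property.

**Definition 2.** For $\kappa\ge1$, a random variable is *$\kappa$-balanced* if its law is a mixture of finitely supported laws, each of which has mean at most zero and gives mass at least $1/(\kappa+1)$ to every point of its support.

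A balanced variable need not be symmetric or integrable.

### 3.2 A Dirichlet $p$-value without a Known Bound

Let $E_0,E_1,\dots$ be independent standard exponentials. For $w\in\mathbb R^N$ and $B\ge0$, define
$$\Psi(w;B)=\Pr\Bigl(\sum_{i=1}^N w_iE_i\le BE_0\Bigr),\qquad p_\kappa(w)=\Psi\bigl(w;\ \kappa\max_i|w_i|\bigr).$$
Thus $p_\kappa$ is the Bayesian bootstrap probability of a nonpositive mean after the point $-\kappa\max_i|w_i|$ is appended to the data.

Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that $\Psi(W;B)$ is valid for independent variables with nonpositive means and a known lower bound $-B$. Balanced variables need no such bound.

**Theorem 1.** *If $W_1,\dots,W_N$ are independent and $\kappa$-balanced, then*
$$\Pr\bigl(p_\kappa(W)\le\alpha\bigr)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$
*For every $N$, this statement fails if the multiplier $\kappa$ in $p_\kappa$ is reduced.*

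The $p$-value can be computed exactly in $O(N^2)$ operations. Compare one positive term $aE$ with one negative term $-cE'$. The first is smaller in magnitude with probability $c/(a+c)$, and by memorylessness the remainder of the larger term has its original law. This gives a two-index recursion.

### 3.3 Scores for Effect Modification

Take any measurable real functions $f(X_m,V)$, $\mu_0(X)$, $\mu_1(X)$ and $\tau(V)$, fixed or fitted on separate data. Form the augmented inverse probability weighted residual (Robins et al., 1994)
$$\xi=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{e}-\frac{(1-A)(Y-\mu_0)}{1-e}-\tau. \tag{1}$$
Fix an integer $K\ge2$ and use one of two scores.

**Resampling scores ($q$ known).** For each individual, put $\tilde X^1=X_m$ and draw $\tilde X^2,\dots,\tilde X^K$ independently from $q(\cdot\mid V)$. Set
$$W=\Bigl(f(X_m,V)-\frac1K\sum_{k=1}^Kf(\tilde X^k,V)\Bigr)\xi,\qquad \kappa=K/\eta-1. \tag{2}$$

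**Block scores ($V$ empty, $q$ unknown).** Split the sample into $\lfloor n/K\rfloor$ consecutive blocks of size $K$. For each block, let $\bar f$ be the block average of $f$, and set
$$W=\sum_{i\in\text{block}}\bigl(f(X_{m,i})-\bar f\bigr)\xi_i,\qquad \kappa=K\eta^{-K}-1. \tag{3}$$
If $e\equiv1/2$, we may take $\kappa=2K-1$ in (3).

Let $p_m^{\rm D}$ be $p_\kappa$ applied to the scores.

**Theorem 2.** *Suppose that $e$ is known, and that either $q$ is known or $V$ is empty. Then the corresponding $p_m^{\rm D}$ is valid under every model satisfying $H_m$, for every $n$, $K$, $f$, $\mu_0$, $\mu_1$ and $\tau$.*

In particular, the marginal hypothesis can be tested in a randomized trial using only the randomization probabilities.

### 3.4 Feature Importance Measure

The scores respond to changes in the CATE. To reach the other modifiers, we measure the distance from the data to the whole null hypothesis.

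**Assumption 1.** The features take values in a product $\mathcal X$ of compact sets. The pair $(e,q)$ lies in a known set $\Theta$ of continuous maps that is compact under uniform convergence. Distances between the laws $q(\cdot\mid v)$ are measured in the bounded Lipschitz metric.

Examples are a single known continuous pair, all pairs with a given Lipschitz constant, and all pairs on a finite feature space. The last two allow observational studies with an unknown propensity score.

Let $\mathcal N_m$ be the set of laws of $O$ under models that satisfy $H_m$ and have $(e,q)\in\Theta$. We define the importance of $X_m$ under a law $P$ as
$$J_m(P)=\inf_{Q\in\mathcal N_m}\mathrm{KL}(P\,\|\,Q).$$

Let $\Pi_n$ be a partition of $\{0,1\}\times\mathcal X\times\mathbb R$ into $k_n$ Borel cells, with $k_n\log n=o(n)$. We require every compactly supported continuous function to be a uniform limit of $\Pi_n$-measurable functions. Slowly refining grids on slowly growing boxes, with one outer cell, have this property. With $\hat P$ the empirical law, set
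$$\hat J_m=\inf_{Q\in\mathcal N_m}\sum_{C\in\Pi_n}\hat P(C)\log\frac{\hat P(C)}{Q(C)},\qquad p_m^{\rm L}=\min\bigl\{1,(n+1)^{k_n}e^{-n\hat J_m}\bigr\}.$$

**Theorem 3.** *Under Assumption 1, $p_m^{\rm L}$ is valid over $\mathcal N_m$ for every $n$. Moreover, for every law $P$ of $O$:*

1. *$J_m(P)=0$ if and only if $P\in\mathcal N_m$.*
2. *$-n^{-1}\log p_m^{\rm L}\to J_m(P)$ almost surely.*
3. *Every sequence of $p$-values valid over $\mathcal N_m$ satisfies $\limsup -n^{-1}\log p\le J_m(P)$ almost surely.*

If $J_m(P)=0$, no valid test has power above its level. Otherwise $p_m^{\rm L}$ tends to zero at the fastest possible exponential rate. For instance, suppose that $Y^0\equiv0$, while $Y^1$ is zero in one group and a fair sign in the other. This is the motivating example of Chikahara et al. (2022). Its CATE is constant, but $J_m>0$.

### 3.5 Feature Selection

Suppose that the conditions of Theorems 2 and 3 hold, with the known functions fixed in $\Theta$.

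**Algorithm 1.**

1. For each $m$, compute $p_m^{\rm D}$ and $p_m^{\rm L}$.
2. Set $p_m=\min\{1,\ \frac{n}{n-1}p_m^{\rm D},\ np_m^{\rm L}\}$.
3. Apply the procedure of Holm (1979) or of Benjamini and Yekutieli (2001).

Each $p_m$ is valid by the union bound. The two procedures therefore control the familywise error rate and the false discovery rate, respectively, at every sample size. The same control holds without Assumption 1 if we use $p_m^{\rm D}$ alone.

The factor $n$ does not change an exponent, and $n/(n-1)\to1$. So the single $p$-value $p_m$ inherits both the exponent of Theorem 3 and the optimality properties below.

## 4 Power Analysis

### 4.1 Local Alternatives

Let $\xi_0$ be (1) with the true functions $\mu_a=\mathbb E[Y^a\mid X]$ and $\tau=\mathbb E[\Delta\mid V]$.

**Assumption 2.** The law $P_0$ of $O$ arises from a model satisfying $H_m$ in which:

- $\mathbb E|Y^a|^3<\infty$ for $a=0,1$;
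- given $X$, the pair $(Y^0,Y^1)$ has a positive continuous density on $\mathbb R^2$;
- $\sigma^2(X_m,V):=\mathbb E[\xi_0^2\mid X_m,V]$ is bounded away from $0$ and $\infty$.

Consider alternatives $dP_n=(1+s/\sqrt n)\,dP_0$, where $s(O)$ is bounded and $\mathbb E[s\mid A,X]=0$. They perturb the outcome laws and shift $\mathbb E[\Delta\mid X_m,V]$ by $h/\sqrt n$, where $h=\mathbb E[s\xi_0\mid X_m,V]$. Define
$$\bar h=\frac{\mathbb E[h/\sigma^2\mid V]}{\mathbb E[1/\sigma^2\mid V]},\qquad w=\frac{h-\bar h}{\sigma^2},\qquad \gamma^2=\mathbb E[w^2\sigma^2].$$
Then $w$ is bounded and $\mathbb E[w\mid V]=0$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *Suppose that Assumption 2 holds.*

1. *Any tests of level $\alpha$ over the null models with the given $(e,q)$ have limiting upper power at most $\Phi(\gamma-z_\alpha)$ under $P_n$.*
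2. *Let $\gamma>0$. Compute $p_m^{\rm D}$ from (2) or (3) with deterministic sequences of functions such that $f$ is uniformly bounded and tends to $w$ in $L^2(P_0)$, and $\mu_0,\mu_1,\tau$ tend to their true values in $L^3(P_0)$. If $K\to\infty$ and $\kappa K=o(n^{1/6})$, then $\Pr_{P_n}(p_m^{\rm D}\le\alpha)\to\Phi(\gamma-z_\alpha)$.*

Consistent fits on $o(n)$ held-out individuals are covered by conditioning on them. In general, the direction $h$ must be chosen in advance, up to a positive factor. For binary $X_m$ and empty $V$, only a sign must be chosen: $f=\pm X_m$ works, because $p_m^{\rm D}$ is invariant under increasing affine changes of $f$.

### 4.2 Outcomes with Infinite Variance

Let $d=1$, let $X$ and $A$ be independent fair coins, and let
$$Y=\delta_n(2A-1)(2X-1)+\epsilon,\qquad\delta_n>0. \tag{4}$$
Here $\epsilon$ is independent symmetric stable noise with Lévy density $|y|^{-1-\beta}$, where $1<\beta<2$.

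**Theorem 5.** *Under (4), every level-$\alpha$ test of $\Delta\perp X$ has power at most $\alpha+n\delta_n^{\beta/(\beta-1)}$, even if it knows $e$ and $q$. If $n^{1-1/\beta}\delta_n\to\infty$, then the test based on (2), with $\eta=1/2$, $K=2$, $f(x)=2x-1$ and $\mu_0=\mu_1=\tau=0$, has power tending to one.*

The detection boundary is thus $n^{1/\beta-1}$, and the test attains it without knowing $\beta$. It also follows that a rank test or other robust test that detects shifts of order $n^{-1/2}$ in (4) cannot be valid for $H_m$.

## 5 Related Work

**Tests of effect heterogeneity.** The randomization tests of Ding et al. (2016) and Guo et al. (2025) are valid in finite samples for a constant effect, which lets one impute the missing outcomes. Caughey et al. (2023) extend randomization tests to bounds on individual effects. Under $H_m$, the effect has an arbitrary unknown law, so neither device applies. Tests for average effects, such as those of Crump et al. (2008) and Wu and Ding (2021), allow individual variation but are then valid only asymptotically. Sechidis et al. (2021) and Bargagli-Stoffi and Melikechi (2026) select modifiers of the CATE. Park et al. (2021) and Jain and Luedtke (2026) test equality of the conditional outcome laws. We know of no published finite-sample test of $H_m$ for unrestricted outcomes with the optimality properties proved here.

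**Finite-sample tests of means.** Romano and Wolf (2000) combined validity with efficiency for bounded means, and Ming et al. (2026) proved the efficiency of Gaffke's interval. Efron (1969) and Pinelis (2009) used symmetry and two-point decompositions to control self-normalized sums. Our Lemma 1 adapts the chain-insertion proof of Vlassis and Thomas (2026) so that one variable may have positive mean. The decomposition and stopping argument that remove the known bound are new.

**Couplings and error exponents.** For a binary feature, the identity in Section 3.1 is an instance of joint mixability (Wang and Wang, 2016). The lower bound in Theorem 5 was inspired by the non-unique centers of the Cauchy law (Puccetti et al., 2019). The form of $p_m^{\rm L}$ follows Hoeffding (1965) and Tusnády (1977), and Theorem 3(3) is the bound of Raghavachari (1970). The new step there is Lemma 2, which handles the noncompact null $\mathcal N_m$.

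## 6 Conclusion

With a known propensity score, independence of the individual effect from a feature can be tested in finite samples without restricting the outcomes. Under the stated conditions, one $p$-value is optimal against all fixed alternatives and against local alternatives in a chosen direction.

Our results are theoretical, and we report no experiments. We give no efficient algorithm for the optimization defining $\hat J_m$. For an unknown propensity score, we prove validity and the optimal exponent under Assumption 1, but not local optimality.

## References

- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- Bargagli-Stoffi, F. J. and Melikechi, O. (2026). Causal stability selection. arXiv:2605.09300.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*
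- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B.*
- Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null. *JRSS B.*
- Chikahara, Y., Yamada, M. and Kashima, H. (2022). Feature selection for discovering distributional treatment effect modifiers. *UAI.*
- Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2008). Nonparametric tests for treatment effect heterogeneity. *Rev. Econ. Stat.*
- Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *JRSS B.*
- Efron, B. (1969). Student's t-test under symmetry conditions. *JASA.*
- Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*
- Guo, W., Lee, J. and Toulis, P. (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.
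- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*
- Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scand. J. Statist.*
- Jain, S. and Luedtke, A. (2026). Conditional distributional treatment effects: doubly robust estimation and testing. arXiv:2603.16829.
- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- Park, J., Shalit, U., Schölkopf, B. and Muandet, K. (2021). Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. *ICML.*
- Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.*
- Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *J. Theoret. Probab.*
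- Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.*
- Robins, J., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA.*
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Sechidis, K., Kormaksson, M. and Ohlssen, D. (2021). Using knockoffs for controlled predictive biomarker identification. *Stat. Med.*
- Tusnády, G. (1977). On asymptotically optimal tests. *Ann. Statist.*
- Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.
- Wang, B. and Wang, R. (2016). Joint mixability. *Math. Oper. Res.*
- Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *JASA.*

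## Appendix A. An Inequality for Two-Point Variables

The function $\Psi(z;B)$ is symmetric and nonincreasing in the coordinates of $z$, and nondecreasing in $B$. Zero coordinates do not affect it.

**Lemma 1.** *Let $Z_i\in\{a_i,-c_i\}$ be independent, with $a_i>0$ and $B\ge c_1\ge\dots\ge c_N>0$. Suppose that $\Pr(Z_1=a_1)\le B/(B+a_1)$ and $\mathbb EZ_i=0$ for $i\ge2$. Then $\Pr(\Psi(Z;B)\le\alpha)\le\alpha$.*

*Proof.* **Chains.** A *chain* on $k$ coordinates is a sequence $z^0,\dots,z^k$ that starts at $(-c_1,\dots,-c_k)$ and raises one coordinate to its positive value at each step. Put $F_j=\Psi(z^j;B)$, so that $F_0=1$, and put $F_{k+1}=0$. The *chain law* gives mass $F_j-F_{j+1}$ to $z^j$.

By telescoping, a chain law gives mass at most $\alpha$ to the increasing set $\{\Psi\le\alpha\}$. It suffices to show that the law of $(Z_1,\dots,Z_k)$ is stochastically dominated by a mixture of chain laws. For $k=1$ this holds because $F_1=B/(B+a_1)$.

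For the inductive step, fix a chain on $k$ coordinates and write $\{h,-c\}$ for the values of $Z_{k+1}$. We construct a mixture of chain laws on $k+1$ coordinates with two properties:

- (a) Its first $k$ coordinates follow the given chain law.
- (b) Given these coordinates, the last one equals $h$ with probability at least $c/(c+h)$.

Such a mixture dominates the product of the given chain law and the law of $Z_{k+1}$, which completes the induction.

**Two identities.** Let $f_j$ be the density of $G_j=BE_0-\sum_i z_i^jE_i$. Put $F_j^-=\Psi((z^j,-c);B)$ and $F_j^+=\Psi((z^j,h);B)$. Define
$$u_j=F_j-F_j^+=\int_0^\infty e^{-t/h}f_j(t)\,dt>0,\qquad v_j=F_j^--F_j=\int_{-\infty}^0e^{t/c}f_j(t)\,dt,$$
and $\theta_j=u_j/(u_j+v_j)$. Since $G_0>0$, we have $\theta_0=1$.

Fix $j<k$, and suppose that the next step raises a coordinate from $-b$ to $a$. Then $b\ge c$. Let $g$ be the density of $G_j-aE$, where $E$ is a new standard exponential. It is a convolution of at least three scaled exponential densities, with both signs present. Hence $g$ is positive, log-concave and continuously differentiable. Comparing Fourier transforms gives
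$$f_j=g-ag',\qquad f_{j+1}=g+bg'.$$
Put $g_0=g(0)$, $r=\mathbb Eg(hE)$ and $l=\mathbb Eg(-cE)$. Integration gives
$$F_j-F_{j+1}=(a+b)g_0,\qquad F_j^+-F_{j+1}^+=(a+b)r,$$
and integration by parts gives
$$\begin{aligned}u_j&=hr-a(r-g_0),& v_j&=cl-a(g_0-l),\\ u_{j+1}&=hr+b(r-g_0),& v_{j+1}&=cl+b(g_0-l).\end{aligned}$$
With $\Gamma=hrg_0+clg_0-(c+h)rl$, expansion yields
$$u_jv_{j+1}-u_{j+1}v_j=(a+b)\Gamma, \tag{5}$$
$$(c+h)rv_{j+1}-cg_0(u_{j+1}+v_{j+1})=(b-c)\Gamma. \tag{6}$$

By log-concavity, $g(t)\le g_0e^{st}$ for some real $s$ and all $t$. Thus $g_0/l\ge1+sc$ and $g_0/r\ge1-sh$, each inequality being trivial if its right side is nonpositive. Therefore
$$\frac{\Gamma}{rl}=\frac{hg_0}{l}+\frac{cg_0}{r}-(c+h)\ge0 .$$

**The mixture.** By (5), $\theta_j$ is nonincreasing. Draw $L\in\{0,\dots,k\}$ with $\Pr(L\ge j)=\theta_j$, and use the chain
$$(z^0,-c),\dots,(z^L,-c),(z^L,h),\dots,(z^k,h).$$
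The states whose first $k$ coordinates have index at least $j$ receive total mass $\theta_jF_j^-+(1-\theta_j)F_j^+=F_j$. This proves (a).

For $j<k$, the state $(z^j,h)$ has mass $(1-\theta_{j+1})(F_j^+-F_{j+1}^+)$. Its conditional probability given $z^j$ is therefore
$$\frac{rv_{j+1}}{g_0(u_{j+1}+v_{j+1})}\ge\frac c{c+h},$$
by (6). For $j=k$, all coordinates are positive, so $F_k=\prod_{i\le k}B/(B+a_i)$. The conditional probability is then $F_k^+/F_k=B/(B+h)\ge c/(c+h)$. This proves (b). ∎

## Appendix B. Proofs

### B.1 Theorem 1

Condition on the mixture components in Definition 2. We may then assume that each $W_i$ has finite support, nonpositive mean, and atoms of mass at least $\rho=1/(\kappa+1)$. Delete the variables that are identically zero. Let $-b_i<0$ be the smallest support point of $W_i$. Order the variables so that $b_1\ge\dots\ge b_N$, and put $b_{N+1}=0$.

**Step 1: decomposition.** Omitting the index, we claim that
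$$\mathbb E\bigl[\max(1,W/b)\,\mathbf 1\{W>0\}\bigr]\le1-\rho. \tag{7}$$
If no support point exceeds $b$, the left side is $\Pr(W>0)\le1-\rho$. Otherwise, use $\mathbb EW^+\le \mathbb EW^-\le b\Pr(W<0)$ to bound it by
$$\Pr(0<W\le b)+\Pr(W<0)\le1-\Pr(W>b)\le1-\rho.$$

To each positive atom $a$, attach mass $\Pr(W=a)\max(1,a/b)/\kappa$ taken from the atom $-b$. By (7), the total mass taken is at most $(1-\rho)/\kappa=\rho$, so enough is available.

This writes the law of $W_i$ as a mixture. Let $T_i$ be the component label, with the pairs $(T_i,W_i)$ independent across $i$. Given $T_i$, there are two cases:

- $W_i$ is a nonpositive constant. We set $\ell_i=0$.
- $W_i\in\{a_i,-b_i\}$ and $\Pr(W_i=a_i\mid T_i)=\ell_i/(\ell_i+a_i)$, where $\ell_i=\kappa\min(a_i,b_i)$.

In both cases $\ell_i\le\kappa|W_i|$, whichever value is observed.

**Step 2: stopping.** Let $S$ be the first $i$ with $\max_{j\le i}\ell_j\ge b_{i+1}$, and put $B=\max_{j\le S}\ell_j$. Then
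$$B\le\kappa\max_i|W_i|. \tag{8}$$
Condition on $S$ and $T_1,\dots,T_S$. Since $S$ is a stopping time for the labels, the $W_i$ remain independent, and those with $i>S$ keep their original laws. If $B=0$, then $S=N$, all $W_i\le0$, and $p_\kappa=1$. So assume $B>0$.

**Step 3: raising the variables.** Define $Z_i\ge W_i$ as follows.

- For $i\le S$, replace a constant by zero. In a two-point component, raise $-b_i$ to $-c_i$, where $c_i=\min(\ell_i,b_i)$.
- For $i>S$, put $Z_i=W_i-\mathbb EW_i$. Its law is a mixture of a point mass at zero and mean-zero two-point laws with lower values $-c_i\ge-b_i$. Condition on these components too.

Delete the zero variables. Every remaining $c_i$ is at most $B$, since $c_i\le\ell_i$ for $i\le S$ and $c_i\le b_{S+1}$ for $i>S$.

For $i<S$, the stopping rule gives $\ell_i<b_S\le b_i$. Hence $c_i=\ell_i$ and $\mathbb EZ_i=0$. If $\ell_S\le b_S$, then $Z_S$ also has mean zero. If $\ell_S>b_S$, then $B=\ell_S$, the value $c_S=b_S$ is the largest $c_i$, and $\Pr(Z_S=a_S)=B/(B+a_S)$.

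In either case Lemma 1 applies after reordering, since $c/(c+a)\le B/(B+a)$ whenever $c\le B$. By (8) and monotonicity, $p_\kappa(W)\ge\Psi(Z;B)$. This proves validity.

**Sharpness.** Let $W_i=1$ with probability $\kappa/(\kappa+1)$, and $W_i=-\kappa$ otherwise. All observations equal $1$ with probability $(\kappa/(\kappa+1))^N$. On that event, a multiplier $\kappa'<\kappa$ gives the strictly smaller $p$-value $(\kappa'/(\kappa'+1))^N$. ∎

### B.2 Theorem 2

The scores are independent, so it suffices to show that they are $\kappa$-balanced. Averaging (1) over the two values of $A$ gives
$$\mathbb E[\xi\mid X,Y^0,Y^1]=\Delta-\tau(V). \tag{9}$$

**Resampling scores.** Draw $(V,\Delta)$. Then draw $K$ independent copies of $(X,Y^0,Y^1)$ from its conditional law given $(V,\Delta)$. Choose one copy uniformly as the observed individual, and draw its treatment.

Under $H_m$, given the observed individual, the $m$th features of the other copies are independent with law $q(\cdot\mid V)$. So this construction reproduces the law of (2).

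Given all the copies, $W$ depends only on the chosen index and the treatment. Each such pair has probability at least $\eta/K$. Let $f_k$ be the value of $f$ on copy $k$, and $\bar f$ their average. By (9), the conditional mean of $W$ is
$$K^{-1}\sum_k(f_k-\bar f)(\Delta-\tau(V))=0.$$

**Block scores.** Draw $x_1,\dots,x_K$ from $q$ and $\Delta_1,\dots,\Delta_K$ from the law of $\Delta$, all independently. For each $(i,k)$, independently draw $U_{ik}$ from the law of $(X,Y^0,Y^1)$ given $\Delta=\Delta_i$ and $X_m=x_k$. Draw $L$ uniformly modulo $K$, take $U_{i,i+L}$ as the $i$th individual, and draw the treatments. Under $H_m$, this reproduces the law of a block.

Given the array $(U_{ik})$, each combination of $L$ and the treatments has probability at least $\eta^K/K$. By (9), the conditional mean of $W$ is
$$\sum_i(\Delta_i-\tau)\,\frac1K\sum_{L}\bigl(f(x_{i+L})-\bar f\bigr)=0.$$

If $e\equiv1/2$, condition also on the unordered pair formed by the treatment vector and its complement. There remain $2K$ equally likely cases. Averaging $\xi_i$ over the two treatment vectors still gives $\Delta_i-\tau$, so the mean is again zero. ∎

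### B.3 Theorem 3

A sequence of null laws can lose mass at infinity. The next lemma shows that the remaining mass always extends to a null law. Let $C_c^+$ denote the nonnegative, compactly supported continuous functions of $O$.

**Lemma 2.** *Under Assumption 1, every sequence $Q_n\in\mathcal N_m$ has a subsequence for which some $Q^*\in\mathcal N_m$ satisfies $\lim Q_ng\le Q^*g$ for all $g\in C_c^+$.*

*Proof.* Choose null models generating $Q_n$. Regard their laws of $(X,Y^0,Y^1,\Delta)$ as measures on the compact space $\mathcal X\times[-\infty,\infty]^3$. Along a subsequence, these laws converge weakly and $(e_n,q_n)\to(e,q)\in\Theta$.

For continuous $\phi$ and $\psi$, the $n$th model satisfies
$$\mathbb E\Bigl[\Bigl(\phi(X_m)-\int\phi\,dq_n(\cdot\mid V)\Bigr)\psi(V,\Delta)\Bigr]=0.$$
This identity passes to the limit. Hence, in the limit, $X_m$ has law $q(\cdot\mid V)$ given $(V,\Delta)$.

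The limit is supported on the closure of $\{\Delta=Y^1-Y^0\}$. On that set, if two of the three variables are finite, then so is the third, and the identity holds. Let $\Delta^*=\Delta$ if $\Delta$ is finite, and $\Delta^*=0$ otherwise. Modify the outcomes as follows:

- If exactly one outcome is infinite, replace it by the finite one. Here $\Delta$ is infinite, so $\Delta^*=0$.
- If both are infinite, replace $(Y^0,Y^1)$ by $(0,\Delta^*)$.

The new effect always equals $\Delta^*$, which is a function of $\Delta$. Assigning treatment by $e$ therefore gives a null model. Call its observed law $Q^*$.

Extend $g\in C_c^+$ by zero at infinite outcomes. Then $Q_ng$ converges to the expectation of $e(X)g(1,X,Y^1)+(1-e(X))g(0,X,Y^0)$ under the limit. This is at most $Q^*g$, because no finite outcome was changed. ∎

**Validity.** There are at most $(n+1)^{k_n}$ vectors of cell counts. Under $Q$, each has probability at most $e^{-nD}$, where $D$ is the divergence of its frequencies from the cell probabilities of $Q$. For $Q\in\mathcal N_m$ we have $\hat J_m\le D$, so $\mathbb E_Qe^{n\hat J_m}\le(n+1)^{k_n}$. Markov's inequality gives validity.

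**Lower bound in part 2.** Fix a sample path on which $\hat P\to P$ weakly; almost every path qualifies. Take a subsequence realizing $\liminf\hat J_m$, and choose $Q_n$ within $1/n$ of the infimum defining $\hat J_m$. Apply Lemma 2.

For $g\in C_c^+$, take $\Pi_n$-measurable $g_n\to g$ uniformly. The variational formula for the divergence gives
$$\hat J_m+1/n\ge\hat Pg_n-\log Q_ne^{g_n}.$$
Since $e^g-1\in C_c^+$, it follows that
$$\liminf\hat J_m\ge Pg-\log Q^*e^g. \tag{10}$$
After adding a constant, any bounded continuous function is a bounded pointwise limit of functions in $C_c^+$. By the Donsker–Varadhan formula, the supremum of the right side of (10) is therefore $\mathrm{KL}(P\|Q^*)\ge J_m(P)$. As $k_n\log n=o(n)$, we obtain $\liminf-n^{-1}\log p_m^{\rm L}\ge J_m(P)$.

**Part 1.** Apply the same argument to a sequence with $\mathrm{KL}(P\|Q_n)\to J_m(P)$. It gives $Q^*\in\mathcal N_m$ with $\mathrm{KL}(P\|Q^*)\le J_m(P)$. Hence $J_m(P)=0$ forces $P=Q^*$. The converse is immediate.

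**Part 3.** Take $Q\in\mathcal N_m$ with $D=\mathrm{KL}(P\|Q)<\infty$, and let $\Lambda_n$ be the log-likelihood ratio of the sample. For a valid $p$ and $\varepsilon>0$, a change of measure gives
$$\Pr\nolimits_P\bigl(p\le e^{-n(D+2\varepsilon)},\ \Lambda_n\le n(D+\varepsilon)\bigr)\le e^{-n\varepsilon}.$$
The Borel–Cantelli lemma and the strong law yield $\limsup-n^{-1}\log p\le D+2\varepsilon$. Let $\varepsilon\downarrow0$ and $D\downarrow J_m(P)$ along sequences. Applied to $p_m^{\rm L}$, this also completes part 2. ∎

### B.4 Theorem 4

Expectations and $L^2$ norms refer to the model in Assumption 2.

**Part 1.** Call a bounded function $u(X,Y^0,Y^1)$ *admissible* if
$$\mathbb Eu=0,\qquad \mathbb E[u\mid X_m,V,\Delta]=\mathbb E[u\mid V,\Delta].$$
For large $n$, tilting the model by $1+u/\sqrt n$ preserves $H_m$, $e$ and $q$. It tilts the observed law by $1+t/\sqrt n$, where $t=\mathbb E[u\mid O]$. Let $\mathcal T$ be the linear space of these $t$.

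Under this null sequence, the log-likelihood ratio of $P_n^{\otimes n}$ is asymptotically $\mathcal N(-\|s-t\|^2/2,\|s-t\|^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\|s-t\|-z_\alpha)$. It remains to show that $\mathrm{dist}(s,\mathcal T)\le\gamma$.

Both $s$ and $\mathcal T$ lie in the Hilbert space
$$\mathcal H=\{g\in L^2(P_0):\ \mathbb Eg=0,\ \mathbb E[g\mid A,X]=\mathbb E[g\mid X]\}.$$
It suffices to prove $\mathbb E[sg]\le\gamma\|g\|$ for every $g\in\mathcal H$ orthogonal to $\mathcal T$. For such a $g$, the function
$$G=e(X)g(1,X,Y^1)+(1-e(X))g(0,X,Y^0)$$
is orthogonal to every admissible $u$.

Taking $u=u_0-\mathbb E[u_0\mid X_m,V,\Delta]$ for bounded $u_0$ shows that $G$ is a function of $(X_m,V,\Delta)$. Taking centered bounded functions of $(V,\Delta)$ shows that $\mathbb E[G\mid V,\Delta]=0$.

The conditional density is positive and continuous. Hence, for almost every $x$, the functions $g(a,x,\cdot)$ are locally integrable, and $G$ is Lebesgue-almost everywhere a function of $y^1-y^0$. Applying $\partial_{y^0}+\partial_{y^1}$ in the sense of distributions gives
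$$e(x)\,\partial_yg(1,x,y^1)+(1-e(x))\,\partial_yg(0,x,y^0)=0.$$
The two terms must therefore be constants $\lambda(x)$ and $-\lambda(x)$.

It follows that $g-\lambda(X)\xi_0$ is a function of $(A,X)$. Neither $\mathbb E[g\mid A,X]$ nor $\mathbb E[\xi_0\mid A,X]$ depends on $A$, so this function has the form $c(X)$. Thus
$$g=\lambda\xi_0+c,\qquad G=\lambda(\Delta-\tau)+c.$$
Since $G$ is a function of $(X_m,V,\Delta)$, and $\Delta$ has a positive density given $X$, both $\lambda$ and $c$ depend only on $(X_m,V)$.

Under $H_m$ we have $\mathbb E[\xi_0\mid X_m,V]=0$. Hence $\|g\|^2=\mathbb E[\lambda^2\sigma^2]+\mathbb Ec^2$, and in particular $\lambda,c\in L^2$. Also,
$$0=\mathbb E[G\mid V,\Delta]=\mathbb E[\lambda\mid V](\Delta-\tau)+\mathbb E[c\mid V].$$
As $\Delta$ is nondegenerate given $V$, this forces $\mathbb E[\lambda\mid V]=0$. By the Cauchy–Schwarz inequality,
$$\mathbb E[sg]=\mathbb E[\lambda h]=\mathbb E[\lambda(h-\bar h)]=\mathbb E[\lambda w\sigma^2]\le\gamma\|g\|.$$

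**Part 2.** We first work under $P_0$. Let $\bar f$ be the average in (2) or (3). Since $K\to\infty$ and $\mathbb E[w\mid V]=0$, the bounded factor $f-\bar f$ tends to $w$ in probability. Also $\xi\to\xi_0$ in $L^3$. Therefore
$$\|(f-\bar f)\xi-w\xi_0\|\to0. \tag{11}$$

For (2), the differences in (11) are independent across individuals and have mean zero. For (3), adding a constant to $\xi$ does not change $W$, so we may take $\tau=\mathbb E\Delta$. The differences are then independent and centered given all the values of $X_m$. In both cases,
$$\frac1{\sqrt n}\sum W=\frac1{\sqrt n}\sum_{i=1}^nw_i\xi_{0,i}+o_p(1),\qquad \frac1n\sum W^2\overset p\to\gamma^2 .$$
For blocks, the second limit uses the weak law for the squares of $K^{-1/2}\sum_{i\in\text{block}}w_i\xi_{0,i}$. These normalized sums have variance $\gamma^2$ and, by the Marcinkiewicz–Zygmund inequality, bounded third absolute moments.

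The moment bound on $\xi$ gives $\kappa\max|W|=O_p(\kappa Kn^{1/3})=o_p(\sqrt n)$. Lindeberg's theorem, applied to the exponential weights, now yields
$$p_m^{\rm D}=\Phi\Bigl(-\frac1{\gamma\sqrt n}\sum_{i=1}^nw_i\xi_{0,i}\Bigr)+o_p(1).$$
By contiguity, this also holds under $P_n$. Since $\mathbb E[sw\xi_0]=\mathbb E[wh]=\gamma^2$, Le Cam's third lemma shows that $(\gamma\sqrt n)^{-1}\sum_iw_i\xi_{0,i}$ converges to $\mathcal N(\gamma,1)$ under $P_n$. The power tends to $\Phi(\gamma-z_\alpha)$. ∎

### B.5 Theorem 5

**Power of the test.** Here $\kappa=3$ and $W_i=2R_i(\delta_n+\epsilon_i')$, where the $R_i$ are fair coins and the $\epsilon_i'$ are copies of $\epsilon$, all independent. Thus
$$\sum_iW_i=n\delta_n(1+o_p(1))+O_p(n^{1/\beta}),\qquad \|W\|_2\le2\sqrt n\,\delta_n+O_p(n^{1/\beta}).$$
If $n^{1-1/\beta}\delta_n\to\infty$, then $\sum_iW_i/\|W\|_2\to\infty$ in probability.

Given the data, $\sum_iW_iE_i-3\max_i|W_i|\,E_0$ has mean at least $\sum_iW_i-3\|W\|_2$ and variance at most $10\|W\|_2^2$. Chebyshev's inequality gives $p^{\rm D}_m\to0$ in probability.

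**Bound for all tests.** Write $\delta=\delta_n$. Choose $T$ with $T^{1-\beta}\log3=\delta$, and put $\lambda=T^{1-\beta}$. Let $v_1,\dots,v_4$ be the four permutations of $(1,1,1,-3)$.

Define a Lévy measure on $\mathbb R^4$ as the sum over $j$ of the images of $\frac\lambda3r^{-2}\mathbf 1_{(0,T)}(r)\,dr$ under $r\mapsto rv_j$. Let $C$ be the mean-zero infinitely divisible vector with this Lévy measure and no Gaussian part. Its coordinates sum to zero.

Each coordinate has Lévy density $\lambda y^{-2}$ on $(-3T,T)\setminus\{0\}$. The jumps in $(-3T,-T)$ form a compound Poisson variable $M$ with rate $\frac23T^{-\beta}$ and mean $-\lambda\log3=-\delta$. So each $C_j$ is distributed as the sum of $\delta$, $M$, and an independent symmetric variable with Lévy density $\lambda y^{-2}\mathbf 1\{|y|<T\}$.

This last density is at most $|y|^{-1-\beta}$. Let $R$ be an independent symmetric infinitely divisible variable, with no Gaussian part, whose Lévy density is the difference. Put $Z=C+(R,-R,R,-R)$. Then
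$$\sum_jZ_j=0,\qquad Z_j\overset d=\delta+\epsilon+M,$$
with $\epsilon$ and $M$ independent.

Take $Z$ independent of $(A,X)$, and define
$$(Y^1,Y^0)=\begin{cases}(Z_1,-Z_2),&X=1,\\(-Z_3,Z_4),&X=0.\end{cases}$$
In both groups $\Delta=Z_1+Z_2$, so this is a null model. By the symmetry of $\epsilon$, its observed law is within total variation distance
$$\Pr(M\ne0)\le\tfrac23T^{-\beta}\le\delta^{\beta/(\beta-1)}$$
of (4). The laws of the two samples are within $n$ times this distance, which proves the bound. ∎
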